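# A short proof of the identifiability of a linear reaction-diffusion system with directed interactions from a single snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed tissue section records where cells are, whereas a dynamical model describes how they act on each other. Schlicke (2026) proved that the stationary structure factor $S(\kappa)$ of a linear stochastic reaction-diffusion system generically determines the interaction matrix, the diffusivities and the noise covariance up to one time scale, for any number of populations. This work gives a shorter, self-contained proof. At large wavenumbers, $S(\kappa)$ is a geometric series in one linear operator. The coefficients of this series generically span the symmetric matrices and therefore determine the operator. Each interaction coefficient occurs in the operator with two different denominators, and comparing the two leaves only the common scale free. The proof yields local and global identifiability together, with an explicit sufficient condition and reconstruction formulas.

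**Keywords:** identifiability, reaction-diffusion model, structure factor, Lyapunov equation, cyclic vector

## 1 Introduction

Multiplexed imaging maps many cell types in one tumor section (Keren et al. 2018). The resulting pattern shows which types lie close together, but proximity does not say which of them recruits or kills the other. Since a section is observed only once, any information on direction has to come from spatial statistics.

For linear stochastic dynamics, one stationary covariance matrix does not determine the drift (Godrèche and Luck 2019). Identifiability can be gained from restrictions on the interaction graph (Dettling et al. 2023), from higher cumulants (Recke and Hansen 2026) or from interventions (Salehkaleybar 2026). Schlicke (2026, Theorems 8 and 10) showed that spatial extent also suffices: the covariances at all wavenumbers generically determine a linear reaction-diffusion model up to the unit of time.

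That proof, the only one we know of, studies the differential of the observation map. It reduces the kernel to a finite linear system, shows through minors that maximal rank is generic once it is attained, computes the kernel at a reference point by residues, and then passes from the kernel to the inverse image.

Below, the same theorem is obtained by solving the identification equation directly. The ingredients are a geometric series, a Vandermonde determinant and a comparison of two matrix entries. Section 2 recalls the model and the notions of identifiability. Section 3 contains the proof. Section 4 carries out the reconstruction for a tumor-immune example, and Section 5 discusses related work and limitations.

## 2 Definitions and observables

The setting is that of Schlicke (2026). The fluctuations $u(x,t)\in\mathbb R^K$ of $K\ge1$ populations about a homogeneous stationary state obey

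$$\partial_tu=Au+D\nabla^2u+\xi .$$

Here $A_{ij}$ is the effect of population $j$ on population $i$, the matrix $D=\operatorname{diag}(D_1,\dots,D_K)$ contains the diffusivities, and $\xi$ is Gaussian space-time white noise with covariance matrix $\Sigma$. A Fourier mode with $\kappa=|k|^2$ has the drift $M(\kappa)=A-\kappa D$.

**Assumption 1** (Stability). The matrix $M(\kappa)$ is Hurwitz, i.e., its spectrum lies in the open left half-plane, for every $\kappa\ge0$.

Let $\mathrm{Sym}(K)$ be the space of real symmetric $K\times K$ matrices, of dimension $N=\binom{K+1}{2}$. For a real $K\times K$ matrix $B$, define the operator

$$L_B:\mathrm{Sym}(K)\to\mathrm{Sym}(K),\qquad L_BX=BX+XB^T .$$

If $F$ is diagonal, $L_F$ multiplies the entry $X_{ij}$ by $F_i+F_j$.

The observable is the structure factor $S(\kappa)$, the stationary covariance of the Fourier mode. It solves the Lyapunov equation $L_{M(\kappa)}S(\kappa)+\Sigma=0$, that is,

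$$L_AS(\kappa)+\Sigma=\kappa L_DS(\kappa). \tag{1}$$

Every eigenvalue of $L_{M(\kappa)}$ is a sum of two eigenvalues of $M(\kappa)$, so this operator is invertible. Hence $S(\kappa)$ is unique and, for each $\kappa$, smooth in the parameters.

**Definition 1** (Parameters and observation map). A *triple* $(A,D,\Sigma)$ consists of an arbitrary, a diagonal and a symmetric real $K\times K$ matrix. Triples form a vector space $\mathbb R^{n_U}$ with $n_U=K^2+K+N$. The parameter set $\Theta$ consists of the triples with $D\ge0$ and $\Sigma$ positive definite that satisfy Assumption 1. The observation map $\Phi$ sends $\theta\in\Theta$ to the family $S_\theta(\kappa)$, $\kappa\ge0$. Its differential $d\Phi$ is taken at each fixed $\kappa$.

**Definition 2** (Identifiability). Up to the time scale, $\theta_0\in\Theta$ is *globally identifiable* if $\Phi^{-1}(\Phi(\theta_0))=\{s\theta_0:s>0\}$, and *locally identifiable* if $\ker d\Phi|_{\theta_0}=\operatorname{span}\{\theta_0\}$.

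**Definition 3** (Generic). A property is *generic* if it holds at all points of $\Theta$ outside the zero set of some nonzero polynomial on $\mathbb R^{n_U}$.

Such a zero set has measure zero, whereas $\Theta$ has interior points, for example $(-I,I,I)$.

## 3 Results

For a triple with all $D_i>0$, the operator $L_D$ is invertible, and we set

$$R=L_D^{-1}L_A,\qquad T_n=R^nL_D^{-1}\Sigma\quad(n\ge0).$$

**Definition 4** (Regular parameter). A point $\theta\in\Theta$ is *regular* if

- (a) $D_i>0$ for all $i$;
- (b) the undirected graph on $\{1,\dots,K\}$ that joins $i\ne j$ when $A_{ij}\ne0$ or $A_{ji}\ne0$ is connected;
- (c) $T_0,\dots,T_{N-1}$ is a basis of $\mathrm{Sym}(K)$.

**Lemma 2** (Regularity is generic). *A generic $\theta\in\Theta$ is regular.*

*Proof.* Let $\Delta$ be the determinant of $T_0,\dots,T_{N-1}$ in the coordinates $X_{ij}$, $i\le j$. Its only denominators are the sums $D_i+D_j$, so $\Delta=P/\prod_{i\le j}(D_i+D_j)^m$ for an integer $m$ and a polynomial $P$ on $\mathbb R^{n_U}$.

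To see that $P\neq0$, we may evaluate at any triple with positive diffusivities, whether or not it lies in $\Theta$. Take $A=\operatorname{diag}(2,4,\dots,2^K)$, $D=\tfrac12I$ and $\Sigma_{ij}=1$ for all $i,j$. Then

$$(T_n)_{ij}=(2^i+2^j)^n .$$

The $N$ numbers $2^i+2^j$, $i\le j$, have distinct binary expansions, so $\Delta$ is a nonzero Vandermonde determinant. Thus $q=P\cdot\prod_iD_i\cdot\prod_{j\ge2}A_{1j}$ is a nonzero polynomial, and every $\theta\in\Theta$ with $q(\theta)\neq0$ is regular. ∎

The next proposition reads (1) as a linear equation for the parameters. Its unknown is not subject to any stability or sign condition.

**Proposition 3** (Solutions of the identification equation). *Let $\theta_0=(A,D,\Sigma)$ be regular and $S=S_{\theta_0}$. If a triple $(B,F,\Gamma)$ satisfies*

$$L_BS(\kappa)+\Gamma=\kappa L_FS(\kappa)\qquad\text{for all }\kappa\ge0, \tag{2}$$

*then $(B,F,\Gamma)=c\,\theta_0$ for some $c\in\mathbb R$.*

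*Proof.* Applying $L_D^{-1}$ to (1) gives $(\kappa-R)S(\kappa)=T_0$. For $\kappa>\|R\|$, the geometric series yields

$$S(\kappa)=\sum_{n\ge0}\kappa^{-n-1}T_n. \tag{3}$$

Insert (3) into (2) and compare powers of $1/\kappa$:

$$\Gamma=L_FT_0,\qquad L_BT_n=L_FT_{n+1}=L_FRT_n\quad(n\ge0).$$

The $T_n$ span $\mathrm{Sym}(K)$ by (c), so $L_B=L_FR=L_FL_D^{-1}L_A$. In entries, this says

$$(BX+XB^T)_{ij}=\frac{F_i+F_j}{D_i+D_j}\,(AX+XA^T)_{ij}\qquad\text{for all }X\in\mathrm{Sym}(K). \tag{4}$$

Put $f_i=F_i/D_i$. The $(i,i)$ entry of (4) is $(BX)_{ii}=f_i(AX)_{ii}$. The $i$th column of a symmetric matrix can be any vector, and therefore

$$B_{ij}=f_iA_{ij}\qquad\text{for all }i,j .$$

For $i\ne j$, the $(i,j)$ entry of (4) at $X=e_je_j^T$ is

$$B_{ij}=\frac{f_iD_i+f_jD_j}{D_i+D_j}\,A_{ij}.$$

If $A_{ij}\ne0$, these two expressions for $B_{ij}$ force $f_i=f_j$. By (b), all $f_i$ have a common value $c$. Hence $F=cD$, $B=cA$ and $\Gamma=cL_DT_0=c\Sigma$. ∎

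**Theorem 4** (Generic identifiability up to the time scale; Schlicke 2026, Theorems 8 and 10). *Let $K\ge1$. At every regular $\theta_0\in\Theta$, and hence at a generic one,*

$$\Phi^{-1}(\Phi(\theta_0))=\{s\theta_0:s>0\}\qquad\text{and}\qquad\ker d\Phi|_{\theta_0}=\operatorname{span}\{\theta_0\}.$$

*In particular, the signs and ratios of the entries of $A$ and of its antisymmetric part are determined. If $\Sigma$ is known, the inverse image is $\{\theta_0\}$ and the kernel is trivial.*

*Proof.* Multiplying $\theta_0$ by $s>0$ preserves $\Theta$ and equation (1). So the half-line lies in the inverse image, and $\theta_0$ lies in the kernel.

Conversely, if $\Phi(\theta)=\Phi(\theta_0)$, then equation (1) for $\theta$ says that $\theta$ solves (2). If $\delta\theta$ is in the kernel, then differentiating (1) in the direction $\delta\theta$, with $\delta S=0$, shows that $\delta\theta$ solves (2). In either case, Proposition 3 makes the triple equal to $c\theta_0$. In the first case $c>0$, since both noise covariances are positive definite. Known $\Sigma$ forces $c=1$ in the first case and $c=0$ in the second. Genericity is Lemma 2. ∎

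This completes the proof of the main theorem. For completeness we add the finite-wavenumber version, with the degree count of Schlicke (2026, Lemma 6 and Corollary 11).

**Corollary 5** (Finitely many wavenumbers). *If $\theta,\theta_0\in\Theta$ have the same structure factor at $N+1$ distinct values of $\kappa$, then $\Phi(\theta)=\Phi(\theta_0)$. For regular $\theta_0$, it follows that $\theta=s\theta_0$ with $s>0$.*

*Proof.* Write $\theta=(B,F,\Gamma)$, and let $S$ and $p(\kappa)=\det L_{M(\kappa)}$ belong to $\theta_0$. By Cramer's rule, $pS$ is a polynomial of degree at most $N-1$. So $p\cdot(L_BS+\Gamma-\kappa L_FS)$ is a polynomial of degree at most $N$ with $N+1$ zeros, and it vanishes. Since $p\ne0$ on $[0,\infty)$, the family $S$ solves the Lyapunov equation of $\theta$ and equals $S_\theta$. Now apply Theorem 4. ∎

**Remark 1** (Reconstruction). At a regular point, the observation determines the $T_n$ through (3). It then determines $R$ as the unique linear map with $T_n\mapsto T_{n+1}$ for $0\le n<N$. For $i\ne j$,

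$$
\begin{aligned}
R(e_ie_i^T)_{ii}&=\frac{A_{ii}}{D_i},\\
R(e_ie_j^T+e_je_i^T)_{ii}&=\frac{A_{ij}}{D_i},\\
R(e_je_j^T)_{ij}&=\frac{A_{ij}}{D_i+D_j}.
\end{aligned}\tag{5}
$$

When $A_{ij}\ne0$, the quotient of the last two numbers is $1+D_j/D_i$. Choosing the time unit so that $D_1=1$ therefore gives $D$ by (b), then $A$ by (5), and finally $\Sigma=L_DT_0$.

**Remark 2** (The known exceptions). For $K\ge2$ and positive diffusivities, the three non-identifiable families of Schlicke (2026, Remark 2) all visibly violate (c).

- If $A+A^T$, $D$ and $\Sigma$ are multiples of $I$, so is every $T_n$.
- If the system splits into independent blocks, every $T_n$ is block diagonal.
- If $\Sigma$ is diagonal and $\Sigma^{-1}A$ is symmetric, then $S(\kappa)=\frac12(\kappa D-A)^{-1}\Sigma$, so $T_n=\frac12(D^{-1}A)^nD^{-1}\Sigma$. By the Cayley–Hamilton theorem, these matrices span at most $K<N$ dimensions.

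## 4 Application to tumor-immune tissue

Regularity can be checked by hand in small models. Let population 1 be tumor cells and population 2 cytotoxic effectors, with

$$A=\begin{pmatrix}-1&-3\\6&-2\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad\Sigma=\begin{pmatrix}2&0\\0&4\end{pmatrix}.$$

The entry $A_{12}<0$ models killing and $A_{21}>0$ models recruitment. For all $\kappa\ge0$, the matrix $M(\kappa)$ has negative trace and positive determinant, so Assumption 1 holds. In the coordinates $(X_{11},X_{12},X_{22})$, the first coefficients of (3) are

$$T_0=(1,0,1),\quad T_1=(-1,1,-1),\quad T_2=(-2,-2,4),\quad T_3=(8,-6,-10).$$

The first three have determinant $6$, so this particular model is regular.

Now suppose that only these four vectors are given. They determine

$$R=\begin{pmatrix}-1&-3&0\\2&-1&-1\\0&3&-1\end{pmatrix}.$$

The middle column shows killing and recruitment directly: $A_{12}/D_1=-3$ and $A_{21}/D_2=3$. The last column gives $A_{12}/(D_1+D_2)=-1$, and hence $D_2=2D_1$. The corner entries give $A_{11}/D_1=A_{22}/D_2=-1$. Together with $\Sigma=L_DT_0$, this recovers the model up to the factor $D_1$.

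## 5 Discussion

Conditions (b) and (c) have separate roles. Condition (c) says that the structure factor explores enough symmetric matrices to reveal $R$, which fixes each row of $A$ relative to its own diffusivity. Condition (b) then ties the time scales of the populations together. Because Proposition 3 holds at every regular point, no kernel has to be computed at a reference point and transferred by a rank argument. Because it admits arbitrary triples, it covers tangent vectors and competing models at once, including competitors with vanishing diffusivities.

The proof builds on earlier ideas. The theorem, the use of equation (2) for both the local and the global question, and the diagonal test point with powers of two come from Schlicke (2026). That paper also uses a power series, taken at $\kappa=0$, to obtain its finite linear system. Treating the Lyapunov equation as linear in the drift is standard (Dettling et al. 2023).

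In the language of control theory, $(\kappa-R)^{-1}T_0$ is a transfer function, the $T_n$ are its Markov parameters, and (c) is the controllability condition of Kalman (1963). Transfer functions have been used for structural identifiability since Bellman and Åström (1970). The closest counterpart of our spanning step is the theorem of Stanhope et al. (2014) that a linear system is identifiable from one trajectory exactly when the trajectory lies in no proper subspace. Indeed, for large $\kappa$, the structure factor is the Laplace transform of the trajectory $e^{tR}T_0$. Guan et al. (2026) work with $N$ differences of covariance matrices in their study of linear stochastic equations observed at several times. What is added here is the reduction of the snapshot problem to this classical situation, and the recovery of $(A,D)$ from $R$ by (4) and (5). None of the cited results is needed as an input to the proof.

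Two limitations should be noted. First, regularity is sufficient but not necessary. The reference point of Schlicke (2026) is identifiable, yet its diagonal $A$ violates (b) for $K\ge2$. The polynomial in Lemma 7 of that paper describes the exceptional set exactly, while our $q$ only vanishes on it. Second, Remark 1 assumes exact data. A continuum model does not describe tissue below the cell scale, and the basis $T_0,\dots,T_{N-1}$ may be poorly conditioned. Corollary 5 shows that uniqueness does not depend on observing large wavenumbers, but stable estimation from a finite section is not addressed here.
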